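\documentclass{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\DLL}{D_{\mathrm{LL}}}
\newcommand{\Cfr}{C_{\mathrm{fr}}}
\newcommand{\hr}{\widehat\rho}

\title{A Short Proof of the Error Bound for Self-fictitious-play\\ in Potential Monotone Ergodic Mean-field Games on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
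In self-fictitious-play (SFP), one player of an ergodic mean-field game keeps responding optimally to a weighted average of her own past, updated at rate $\lambda$. Bai, Lauri\`ere, Ren and Wang showed that the invariant law of SFP is within $O(\sqrt\lambda)$ of the Nash equilibrium, for games on the torus with a convex cylindrical potential and a regular running cost that is uniformly convex in the control. We give a short, self-contained proof of the three estimates of their main theorem, under their assumptions, for every $\lambda>0$ and with explicit constants. It rests on one gradient bound for stationary equations, proved by a two-point maximum principle. This bound gives both the regularity of the optimal feedback and a Poisson corrector that controls the Wasserstein errors.
\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, model a large population of small rational agents. In an ergodic MFG each agent minimizes a long-run average cost. An equilibrium is a distribution $m^*$ that is invariant for the diffusion controlled optimally against $m^*$. A natural question is whether a simple learning rule can find it.

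This paper concerns the rule proposed by Bai, Lauri\`ere, Ren and Wang~\cite{BLRW}, which uses the trajectory of a single player. We give a simpler proof of their main result, \cite[Theorem~3.6]{BLRW}.

\medskip
\noindent\textbf{From fictitious play to self-interaction.}
In fictitious play for MFGs~\cite{CH} and in the quasi-stationary dynamics of~\cite{Mou}, the belief is built from the law of the state. Self-interacting diffusions~\cite{BLR} use the occupation measure of one path instead. Du, Ren, Suciu and Wang~\cite{DRSW} quantified this substitution, with exponential weights, for convex gradient systems; see also~\cite{Kou} for games with dissipative dynamics and fixed feedbacks. The \emph{self-fictitious-play} (SFP) of~\cite{BLRW} is
\[
dX_t=H_p\bigl(X_t,\nabla u^{m_t}(X_t)\bigr)\,dt+\sqrt2\,dW_t,
\qquad dm_t=\lambda(\delta_{X_t}-m_t)\,dt,
\]
where $u^m$ solves the ergodic Hamilton--Jacobi--Bellman (HJB) equation against $m$. Suppose that the state space is the torus, the potential is a convex function of finitely many moments $y$ of $m$, and the cost is regular and uniformly convex in the control (Assumptions~\ref{ass-cost} and~\ref{ass-pot}). The main theorem of~\cite{BLRW} then makes three assertions about the invariant law of the state and the moments. It is $O(\lambda)$-close to a mixture of the equilibria of the dynamics with frozen $y$. Its mean Lasry--Lions divergence from the Nash feedback is $O(\lambda)$. It is $O(\sqrt\lambda)$-close to the product of $m^*$ with its own $y$-marginal.

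\medskip
\noindent\textbf{The existing proof.}
The only proof we know is that of~\cite{BLRW}. It obtains the regularity of the feedback from a finite-horizon problem, through a semiconcavity estimate, Feynman--Kac formulas, a reflection coupling and the turnpike theorem of~\cite{CCDE}. Ergodicity comes from a mixed reflection and synchronous coupling. The error bounds use a synchronous coupling, an external stability theorem for reflection couplings, and an auxiliary measure built from the invariant law of the measure-valued process.

\medskip
\noindent\textbf{Our contribution: a proof from one gradient bound.}
We work with stationary equations throughout. The only a priori estimate is Lemma~\ref{lem-grad}, an elementary bound on $\nabla w$ when $\Delta w+G(x,\nabla w)$ is constant. Applied to the HJB equation, and then to a difference of two solutions, it shows that the feedback is bounded and Lipschitz. Applied in the same two ways to the Poisson equation of the frozen dynamics, it gives a corrector that is Lipschitz in $y$.

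Integrating the Poisson equation against the invariant law proves the first assertion. The second follows from the first by one choice of test function. Integrating the same Poisson equation against $m^*$ then proves the third. Uniqueness of the invariant law plays no role in these estimates, and we prove it separately by a change of measure. None of the tools listed in the previous paragraph is needed, and no result of~\cite{BLRW} is used.

The plan of passing through the frozen equilibria and the Lasry--Lions identity~\cite{LL} is taken from~\cite{BLRW}, and the use of stationarity of the moments goes back to~\cite{DRSW}. The tools we substitute are classical. The two-point argument is the method of Ishii and Lions~\cite{IL}; see~\cite{LN} for ergodic problems on the torus and~\cite{PP} for its relation to reflection coupling. Poisson equations with a parameter are standard in stochastic approximation and for self-interacting diffusions~\cite{BMP,BLR}, and they are used to bound stationary errors in~\cite{MST,AG}. The change of measure is a generalized coupling in the sense of~\cite{HMS,BKS}. What we add is the reduction of the theorem to these short arguments.

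\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec-pre} fixes the setting and Section~\ref{sec-main} states the results; Remark~\ref{rem-const} compares our constants with those of~\cite{BLRW}. Section~\ref{sec-ex} is a brief example. The main theorem is proved in Section~\ref{sec-proofs}, and ergodicity in Appendix~\ref{app}.

\section{Preliminaries}\label{sec-pre}

The torus $\T=\R^d/\mathbb Z^d$ has geodesic distance $|x-x'|$ and diameter $R_d:=\sqrt d/2$. Matrices carry the operator norm. We write $\langle g,m\rangle:=\int g\,dm$ and $\osc g:=\sup g-\inf g$. On $\T\times\R^D$ we use the distance
\[
\dd\bigl((x,y),(x',y')\bigr):=|x-x'|+|y-y'|.
\]
By Kantorovich duality, $\cw_1(\mu,\nu)$ is the supremum of $\langle\varphi,\mu-\nu\rangle$ over $1$-Lipschitz functions $\varphi$.

\subsection{Ergodic MFGs with a cylindrical potential}

The following conditions are contained in \cite[Assumptions~2.3 and~3.1]{BLRW}. The bounds on $c_{xx}$ and $\nabla^2\ell$ imposed there will not be needed.

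\begin{assum}[Running cost]\label{ass-cost}
The cost $c$ belongs to $C^2(\T\times\R^d)$, and for some $\kappa_1,\kappa_2,\kappa_3>0$ and $\theta\in(0,1)$,
\[
|c_x|\le\kappa_1,\qquad \kappa_2^{-1}I\le c_{\alpha\alpha}\le\kappa_2I,\qquad |c_{x\alpha}(x,\alpha)|\le\kappa_3(1+|\alpha|)^\theta .
\]
\end{assum}

\begin{assum}[Potential]\label{ass-pot}
The potential is $F(m)=\Phi(\langle\ell,m\rangle)$, with $\ell\in C^1(\T;\R^D)$ and $\Phi\in C^2(\R^D)$ convex. The constants $C_\ell,C_\Phi>0$ satisfy
\[
|\ell|+|\nabla\ell|\le C_\ell\ \text{ on }\T,\qquad
|\nabla\Phi|+|\nabla^2\Phi|\le C_\Phi\ \text{ on }K:=\{y\in\R^D:|y|\le C_\ell\}.
\]
\end{assum}

Let $H(x,p):=\min_\alpha\{\alpha\cdot p+c(x,\alpha)\}$. The minimizer solves $p+c_\alpha(x,\alpha)=0$. By the implicit function theorem $H$ is $C^2$, and at the minimizer $H_p=\alpha$, $H_x=c_x$, $H_{pp}=-c_{\alpha\alpha}^{-1}$ and $H_{px}=-c_{\alpha\alpha}^{-1}c_{\alpha x}$. With $a_0:=\max_x|c_\alpha(x,0)|$, this gives
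\begin{equation}\label{eq-H}
\begin{gathered}
|H_x|\le\kappa_1,\qquad |H_p|\le\kappa_2(|p|+a_0),\\
\kappa_2^{-1}I\le-H_{pp}\le\kappa_2I,\qquad |H_{px}|\le\kappa_2\kappa_3(1+|H_p|)^\theta .
\end{gathered}
\end{equation}

Against a population with moments $y=\langle\ell,m\rangle$, the interaction cost is $V(x,y):=\nabla\Phi(y)\cdot\ell(x)$ and the ergodic HJB equation for $(u^y,\delta^y)\in C^2(\T)\times\R$ is
\begin{equation}\label{eq-HJB}
\Delta u^y+H(x,\nabla u^y)+V(x,y)=\delta^y .
\end{equation}
The optimal feedback and the \emph{frozen generator} are
\[
b^y(x):=H_p\bigl(x,\nabla u^y(x)\bigr),\qquad L_y:=\Delta+b^y\cdot\nabla ,
\]
and $\hr_y$ denotes the invariant probability measure of $L_y$. The Nash equilibrium is
\[
(u^*,m^*)=(u^{y^*},\hr_{y^*}),\qquad\text{where}\quad y^*=\langle\ell,\hr_{y^*}\rangle\in K .
\]
Existence and uniqueness of these objects are classical, and are recovered in Section~\ref{sec-proofs}.

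\subsection{Self-fictitious play}

In terms of $Y_t=\langle\ell,m_t\rangle$, SFP with rate $\lambda>0$ is the diffusion on $\T\times\R^D$ given by
\begin{equation}\label{eq-SFP}
dX_t=b^{Y_t}(X_t)\,dt+\sqrt2\,dW_t,\qquad dY_t=\lambda\bigl(\ell(X_t)-Y_t\bigr)\,dt .
\end{equation}
The second equation gives $|Y_t|-C_\ell\le e^{-\lambda t}(|Y_0|-C_\ell)$. So the compact set $E:=\T\times K$ is preserved by the dynamics and carries every invariant probability measure.

\subsection{Lasry--Lions divergence}

By~\eqref{eq-H} and Taylor's formula,
\begin{equation}\label{eq-J}
J(x,p,p'):=H(x,p)-H(x,p')-H_p(x,p)\cdot(p-p')\ \ge\ \frac{|p-p'|^2}{2\kappa_2}.
\end{equation}
As in~\cite{BLRW}, we set
\[
\DLL(\nabla u^*,\nabla u^y):=\int J(x,\nabla u^*,\nabla u^y)\,dm^*+\int J(x,\nabla u^y,\nabla u^*)\,d\hr_y .
\]

\section{Main results}\label{sec-main}

\subsection{Regularity of the drift and the invariant measure}

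Two preliminary results make the objects in the main theorem well defined.

\begin{lem}[Bounds on the drift]\label{lem-drift}
Under Assumptions~\ref{ass-cost} and~\ref{ass-pot}, equation~\eqref{eq-HJB} has a solution for each $y\in\R^D$, with $u^y$ unique up to an additive constant, and $(x,y)\mapsto b^y(x)$ is locally Lipschitz. There are constants $C_b,C_L$, depending only on $(d,a_0,\kappa_1,\kappa_2,\kappa_3,\theta,C_\ell,C_\Phi)$, such that on $E$
\begin{equation}\label{eq-drift}
|b^y(x)|\le C_b,\qquad |b^y(x)-b^{y'}(x')|\le C_L\bigl(|x-x'|+|y-y'|\bigr).
\end{equation}
\end{lem}

In particular~\eqref{eq-SFP} is well posed. Let $(P_t)$ be its semigroup.

\begin{thm}[Ergodicity of SFP]\label{thm-erg}
Under Assumptions~\ref{ass-cost} and~\ref{ass-pot}, for each $\lambda>0$ there are $C_\lambda,c_\lambda>0$ such that
\[
\cw_1(\mu P_t,\nu P_t)\le C_\lambda e^{-c_\lambda t}\,\cw_1(\mu,\nu)\qquad\text{for all }t\ge0\text{ and }\mu,\nu\in\mathcal P(E).
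\]
The process~\eqref{eq-SFP} has exactly one invariant probability measure $\rho_\lambda$ on $\T\times\R^D$.
\end{thm}

This replaces the auxiliary result \cite[Theorem~3.4]{BLRW}. Only the last sentence is needed below, so we state the contraction on $E$ and do not track $C_\lambda$ and $c_\lambda$.

\subsection{Distance to the Nash equilibrium}

Let $\rho_\lambda^Y$ be the $y$-marginal of $\rho_\lambda$, and write $\hr_\cdot\otimes\rho_\lambda^Y$ for the measure $\hr_y(dx)\,\rho_\lambda^Y(dy)$.

\begin{thm}[{\cite[Theorem~3.6]{BLRW}}, with explicit constants]\label{thm-main}
Let Assumptions~\ref{ass-cost} and~\ref{ass-pot} hold, let $C_b,C_L$ be any constants satisfying~\eqref{eq-drift}, and set
\[
\Lambda:=e^{(2C_b+1)R_d/4},\qquad \gamma:=\Lambda R_d,\qquad \Cfr:=4C_\ell\,\gamma\,(1+C_L\gamma).
\]
Then for every $\lambda>0$,
\begin{align}
\cw_1\bigl(\rho_\lambda,\ \hr_\cdot\otimes\rho_\lambda^Y\bigr)&\le\Cfr\,\lambda,\label{eq-1}\\
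\int\DLL(\nabla u^*,\nabla u^y)\,\rho_\lambda^Y(dy)&\le2C_\Phi C_\ell\,\Cfr\,\lambda,\label{eq-2}\\
\cw_1\bigl(\rho_\lambda,\ m^*\otimes\rho_\lambda^Y\bigr)&\le\Cfr\,\lambda+\Gamma\sqrt{4\kappa_2C_\Phi C_\ell\,\Cfr}\ \lambda^{1/2},\label{eq-3}
\end{align}
with $\Gamma=\kappa_2\gamma$. One may also take $\Gamma=\kappa_2\,\mathcal C/\mathcal R$, for any $\mathcal C,\mathcal R>0$ such that the semigroups $P^y_t$ generated by $L_y$, $y\in K$, satisfy $\cw_1(\mu P^y_t,\nu P^y_t)\le\mathcal Ce^{-\mathcal Rt}\cw_1(\mu,\nu)$ for all $t,\mu,\nu$.
\end{thm}

\begin{rem}[Comparison of constants]\label{rem-const}
As in~\cite{BLRW}, $\Cfr$ depends only on $(C_b,C_L,C_\ell,d)$, and \eqref{eq-1}--\eqref{eq-2} are exactly the first two assertions there. The third is printed there with $8$ under the root and with $\Gamma=\kappa_2\kappa_3(1+C_b)^\theta\,\mathcal C/\mathcal R$. That form follows from~\eqref{eq-3} once $\kappa_3(1+C_b)^\theta\ge1$, which can always be arranged by enlarging the upper bound $C_b$. We claim the printed form only with this normalization. The argument in~\cite{BLRW} also needs one, since the factor required at that step is the Lipschitz constant $\kappa_2$ of $H_p$ in $p$.

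The dependence of $C_b$ on $a_0$ is not listed in \cite[Lemma~3.3]{BLRW}, but it cannot be avoided: $c=\frac12|\alpha-v|^2$ and $\ell=0$ give $b^y\equiv v$.
\end{rem}

\section{Example: the linear--quadratic case}\label{sec-ex}

This section is not used in the proofs. The model of \cite[Section~4.1]{BLRW} is set on $\R$, outside our assumptions, with $c=\alpha^2/2$, $V(x,y)=xy+x^2/2$ and $y$ the mean of the belief. Here $b^y(x)=-(x+y)$, $\hr_y=\mathcal N(-y,1)$ and $y^*=0$. Let $s:=\lambda/(2+2\lambda)$. Under $\rho_\lambda$ the pair $(X,Y)$ is centered Gaussian, with $\E X^2=1-s$ and $\E XY=\E Y^2=s$. Hence
\[
\int\DLL(\nabla u^*,\nabla u^y)\,\rho_\lambda^Y(dy)=\E Y^2=s,\qquad
\int\cw_1(\hr_y,m^*)\,\rho_\lambda^Y(dy)=\E|Y|=\sqrt{2s/\pi}.
\]
These are the orders $\lambda$ and $\sqrt\lambda$ that Steps~2 and~3 of our proof give.

The left side of~\eqref{eq-3} is smaller. For independent standard Gaussians $\xi,\eta$, the vectors
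\[
\Bigl(\sqrt{1-s}\,\xi,\ \tfrac{s}{\sqrt{1-s}}\,\xi+\sqrt{\tfrac{s(1-2s)}{1-s}}\,\eta\Bigr)
\qquad\text{and}\qquad(\xi,\sqrt s\,\eta)
\]
have laws $\rho_\lambda$ and $m^*\otimes\rho_\lambda^Y$, and their $L^2$ distance is $O(\lambda)$. So, contrary to \cite[Remark~3.8]{BLRW}, this example does not show that the exponent in~\eqref{eq-3} is optimal. We make no claim of optimality.

\section{Proofs}\label{sec-proofs}

\subsection{Regularity estimates}

\begin{lem}[Gradient bound]\label{lem-grad}
Let $A,B\ge0$ and let $G:\T\times\R^d\to\R$ satisfy
\[
|G(x,p)-G(x',p)|\le A+B|p|\qquad\text{for all }x,x',p .
\]
If $w\in C^2(\T)$ and $\Delta w+G(x,\nabla w)$ is constant, then $\|\nabla w\|_\infty\le e^{(B+1)R_d/4}A$. If $G$ is locally Lipschitz, such a $w$ exists.
\end{lem}

\begin{proof}
Fix $A'>A$, and define $\omega$ by $\omega(0)=0$ and $\omega'(r)=A'e^{(B+1)(R_d-r)/4}$. View $w$ as a periodic function on $\R^d$ and consider, with the Euclidean norm,
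\[
w(x)-w(x')-\omega(|x-x'|),\qquad x,x'\in\R^d .
\]
Since $w$ is periodic and $\omega$ increases, the maximum is attained at a pair with $r:=|x-x'|\le R_d$. Suppose that it is positive. Then $r>0$, and with $e:=(x-x')/r$ the first-order conditions read
\[
\nabla w(x)=\nabla w(x')=\omega'(r)\,e=:p,\qquad\text{so that }|p|\ge A'.
\]
The second-order condition in the direction $(e,-e)$ gives $\partial_{ee}w(x)-\partial_{ee}w(x')\le4\omega''(r)$. In a direction $(v,v)$ it gives $\partial_{vv}w(x)-\partial_{vv}w(x')\le0$. Complete $e$ to an orthonormal basis, sum, and use the equation:
\[
G(x,p)-G(x',p)=\Delta w(x')-\Delta w(x)\ge-4\omega''(r)=(B+1)|p|>A+B|p| .
\]
This contradicts the hypothesis. Hence $w(x)-w(x')\le\omega(|x-x'|)\le\omega'(0)|x-x'|$ for all $x,x'$, and we let $A'\downarrow A$.

Existence follows from Schaefer's theorem \cite[Theorem~11.3]{GT}: a continuous compact self-map $T$ of a Banach space has a fixed point if the solutions of $w=\sigma Tw$, $\sigma\in[0,1]$, form a bounded set. On the mean-zero functions in $C^1(\T)$, let
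\[
Tw:=(-\Delta)^{-1}\Bigl(G(\cdot,\nabla w)-\int_{\T}G(x,\nabla w)\,dx\Bigr).
\]
On mean-zero functions, $(-\Delta)^{-1}$ is bounded from $C^0$ to $C^{1,1/2}$ and from $C^{0,1/2}$ to $C^2$ \cite[Chapters~3 and~4]{GT}. So $T$ is continuous and compact, and any solution of $w=\sigma Tw$ is $C^2$, with $\Delta w+\sigma G(x,\nabla w)$ constant. The first part bounds these solutions uniformly.
\end{proof}

For $G(x,p)=\beta(x)\cdot p+g(x)$ with $|\beta|\le C_b$, the lemma says that
\begin{equation}\label{eq-lin}
\Delta w+\beta\cdot\nabla w+g\ \text{ is constant}\quad\Longrightarrow\quad\|\nabla w\|_\infty\le\Lambda\osc g .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-drift}]
We take $y,y'\in K$; on a larger ball only the value of $C_\Phi$ changes. By~\eqref{eq-H}, $H(x,p)+V(x,y)$ is Lipschitz in $(x,y)\in E$ with constant $C_V:=\kappa_1+C_\Phi C_\ell$, for every $p$. Lemma~\ref{lem-grad} with $A=C_VR_d$ and $B=0$ shows that $u^y$ exists and that every solution satisfies $|\nabla u^y|\le C_u:=e^{R_d/4}C_VR_d$. For $|p|\le C_u$ we have $|H_p|\le C_b:=\kappa_2(C_u+a_0)$.

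Now let $h\in\R^d$ and $w:=u^y(\cdot+h)-u^{y'}$. Subtracting the two HJB equations shows that $\Delta w+\beta\cdot\nabla w+g$ is constant, where
\begin{align*}
\beta(x)&:=\int_0^1H_p\bigl(x,\nabla u^{y'}(x)+s\nabla w(x)\bigr)\,ds,\\
g(x)&:=H\bigl(x+h,\nabla u^y(x+h)\bigr)-H\bigl(x,\nabla u^y(x+h)\bigr)+V(x+h,y)-V(x,y').
\end{align*}
Here $|\beta|\le C_b$ and $|g|\le C_V(|h|+|y-y'|)$, so~\eqref{eq-lin} gives
\[
|\nabla u^y(x+h)-\nabla u^{y'}(x)|\le2\Lambda C_V\bigl(|h|+|y-y'|\bigr).
\]
Applied with $h=0$ to two solutions for the same $y$, this proves uniqueness. Together with~\eqref{eq-H} it proves~\eqref{eq-drift}, with $C_L:=\kappa_2\kappa_3(1+C_b)^\theta+2\kappa_2\Lambda C_V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

\subsubsection{The corrector}

The frozen diffusion is a Feller process on a compact space, so it has an invariant probability measure $\hr_y$. By It\^o's formula,
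\begin{equation}\label{eq-FP}
\langle L_yw,\hr_y\rangle=0\qquad\text{for all }w\in C^2(\T).
\end{equation}
For Lipschitz $g$, Lemma~\ref{lem-grad} provides $w\in C^2(\T)$ and $a\in\R$ with $L_yw=g-a$, and~\eqref{eq-FP} forces $\langle g,\hr_y\rangle=a$. In particular $\hr_y$ is unique.

Given a $1$-Lipschitz function $\varphi$ on $E$, we may therefore choose, for each $y\in K$, a function $\psi^y\in C^2(\T)$ with $\psi^y(0)=0$ and
\begin{equation}\label{eq-poisson}
L_y\psi^y=\varphi(\cdot,y)-\bar\varphi(y),\qquad\bar\varphi(y):=\langle\varphi(\cdot,y),\hr_y\rangle .
\end{equation}

\begin{lem}\label{lem-corr}
The function $\bar\varphi$ is continuous, and for $y,y'\in K$,
\[
\|\nabla\psi^y\|_\infty\le\gamma,\qquad\|\psi^y-\psi^{y'}\|_\infty\le2\gamma(1+C_L\gamma)\,|y-y'| .
\]
\end{lem}

\begin{proof}
The first bound is~\eqref{eq-lin}, because $\osc\varphi(\cdot,y)\le R_d$. The difference $w:=\psi^y-\psi^{y'}$ satisfies
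\[
L_yw+g=\bar\varphi(y')-\bar\varphi(y),\qquad g:=(b^y-b^{y'})\cdot\nabla\psi^{y'}+\varphi(\cdot,y')-\varphi(\cdot,y),
\]
and $|g|\le(1+C_L\gamma)|y-y'|$. Since $w(0)=0$, \eqref{eq-lin} gives $\|w\|_\infty\le R_d\|\nabla w\|_\infty\le2\gamma\|g\|_\infty$. Finally, \eqref{eq-FP} gives $|\bar\varphi(y')-\bar\varphi(y)|\le\|g\|_\infty$.
\end{proof}

\subsubsection{The three estimates}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $(X_t,Y_t)$ be the stationary solution of~\eqref{eq-SFP} with law $\rho_\lambda$. It stays in $E$, so $|Y_t-Y_0|\le2C_\ell\lambda t$. Let $\varphi$ be $1$-Lipschitz on $E$, with corrector $\psi$ as in~\eqref{eq-poisson}.

\medskip
\noindent\emph{Step 1. Proof of~\eqref{eq-1}.}
By stationarity and Lemma~\ref{lem-corr},
\[
\E\bigl[\psi^{Y_0}(X_t)-\psi^{Y_0}(X_0)\bigr]=\E\bigl[\psi^{Y_0}(X_t)-\psi^{Y_t}(X_t)\bigr]\le\Cfr\,\lambda t .
\]
By It\^o's formula, applied conditionally on $Y_0$, the left side equals $\E\int_0^t(L_{Y_s}\psi^{Y_0})(X_s)\,ds$. The integrand is uniformly bounded and continuous in $s$. Dividing by $t$ and letting $t\downarrow0$, we get
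\[
\bigl\langle\varphi,\ \rho_\lambda-\hr_\cdot\otimes\rho_\lambda^Y\bigr\rangle=\E\bigl[(L_{Y_0}\psi^{Y_0})(X_0)\bigr]\le\Cfr\,\lambda .
\]
The supremum over $\varphi$ gives~\eqref{eq-1}.

\medskip
\noindent\emph{Step 2. Proof of~\eqref{eq-2}.}
Let $\zeta(y):=\nabla\Phi(y)-\nabla\Phi(y^*)$ and $w:=u^y-u^*$. The difference of the equations~\eqref{eq-HJB} at $y$ and $y^*$ can be written in two ways:
\[
\delta^y-\delta^{y^*}-\zeta(y)\cdot\ell=L_yw+J(x,\nabla u^y,\nabla u^*)=L_{y^*}w-J(x,\nabla u^*,\nabla u^y).
\]
Integrate the first form against $\hr_y$ and the second against $m^*$, use~\eqref{eq-FP}, and subtract. Since $\zeta(y)\cdot(y-y^*)\ge0$ by convexity, we obtain
\begin{equation}\label{eq-LL}
\DLL(\nabla u^*,\nabla u^y)=\zeta(y)\cdot\bigl(y^*-\langle\ell,\hr_y\rangle\bigr)\le\zeta(y)\cdot\bigl(y-\langle\ell,\hr_y\rangle\bigr).
\end{equation}
On the other hand, stationarity gives
\[
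0=\frac{d}{dt}\,\E\bigl[\Phi(Y_t)-\nabla\Phi(y^*)\cdot Y_t\bigr]=\lambda\int\zeta(y)\cdot\bigl(\ell(x)-y\bigr)\,d\rho_\lambda .
\]
Integrating~\eqref{eq-LL} therefore yields
\[
\int\DLL(\nabla u^*,\nabla u^y)\,\rho_\lambda^Y(dy)\le\int\zeta(y)\cdot\ell(x)\,d\bigl(\rho_\lambda-\hr_\cdot\otimes\rho_\lambda^Y\bigr).
\]
The function $\zeta(y)\cdot\ell(x)$ is $2C_\Phi C_\ell$-Lipschitz on $E$, so~\eqref{eq-2} follows from~\eqref{eq-1}.

\medskip
\noindent\emph{Step 3. Proof of~\eqref{eq-3}.}
Integrate~\eqref{eq-poisson} against $m^*$ and subtract $\langle L_{y^*}\psi^y,m^*\rangle=0$. By~\eqref{eq-H}, the Cauchy--Schwarz inequality and~\eqref{eq-J},
\begin{equation}\label{eq-stab}
\begin{aligned}
\langle\varphi(\cdot,y),m^*-\hr_y\rangle&=\int(b^y-b^{y^*})\cdot\nabla\psi^y\,dm^*
\le\kappa_2\|\nabla\psi^y\|_\infty\int|\nabla u^y-\nabla u^*|\,dm^*\\
&\le\kappa_2\|\nabla\psi^y\|_\infty\sqrt{2\kappa_2\,\DLL(\nabla u^*,\nabla u^y)} .
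\end{aligned}
\end{equation}
Use $\|\nabla\psi^y\|_\infty\le\gamma$, integrate against $\rho_\lambda^Y$, and apply Jensen's inequality and~\eqref{eq-2}. The supremum over $\varphi$ gives
\[
\cw_1\bigl(m^*\otimes\rho_\lambda^Y,\ \hr_\cdot\otimes\rho_\lambda^Y\bigr)\le\kappa_2\gamma\sqrt{4\kappa_2C_\Phi C_\ell\,\Cfr\,\lambda},
\]
and adding~\eqref{eq-1} proves~\eqref{eq-3}.

For the second value of $\Gamma$, the hypothesis on $\mathcal C,\mathcal R$ gives $\Lip(P^y_tg)\le\mathcal Ce^{-\mathcal Rt}\Lip(g)$. Take Lipschitz constants in Dynkin's formula $\psi^y=P^y_t\psi^y-\int_0^tP^y_sL_y\psi^y\,ds$ and let $t\to\infty$. This gives $\|\nabla\psi^y\|_\infty\le\mathcal C/\mathcal R$, which we use in~\eqref{eq-stab} in place of $\gamma$.
\end{proof}

\begin{rem}[The equilibrium]
By Lemma~\ref{lem-corr}, the map $y\mapsto\langle\ell,\hr_y\rangle$ is continuous from $K$ to $K$, so $y^*$ exists by Brouwer's theorem. If $y$ is any fixed point, \eqref{eq-LL} gives $\DLL(\nabla u^*,\nabla u^y)=0$. Then $\hr_y=m^*$ by~\eqref{eq-stab}, and so $y=y^*$.
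\end{rem}

\appendix

\section{Proof of Theorem~\ref{thm-erg}}\label{app}

We use Girsanov's theorem and the Bretagnolle--Huber inequality~\cite{BH}: for probability measures $\mathbb P\ll\mathbb Q$,
\[
\sup_A|\mathbb P(A)-\mathbb Q(A)|\le\sqrt{1-e^{-\mathrm{KL}}},\qquad\mathrm{KL}:=\E_{\mathbb P}\log\frac{d\mathbb P}{d\mathbb Q}.
\]
The truncated distance in Step~2 is the one used in~\cite{HMS,BKS}.

\begin{proof}
\emph{Step 1. Shifting the path.}
Let $z=(x,y)$ and $z'=(x',y')$ lie in $E$, put $r:=\dd(z,z')$, and write $x'=x+h$ with $|h|=|x-x'|$. Let $Z=(X,Y)$ solve~\eqref{eq-SFP} from $z$ under $\mathbb P$. Define the $E$-valued process $Z'=(X',Y')$ by
\[
X'_t:=X_t+e^{-2\lambda t}h,\qquad dY'_t=\lambda\bigl(\ell(X'_t)-Y'_t\bigr)\,dt,\qquad Y'_0=y' .
\]
Variation of constants gives $|Y_t-Y'_t|\le e^{-\lambda t}(|y-y'|+C_\ell|h|)$, so $\dd(Z_t,Z'_t)\le(1+C_\ell)e^{-\lambda t}r$. Moreover,
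\[
dX'_t=b^{Y'_t}(X'_t)\,dt+\sqrt2\,(dW_t+v_t\,dt),\qquad\sqrt2\,v_t:=b^{Y_t}(X_t)-b^{Y'_t}(X'_t)-2\lambda e^{-2\lambda t}h .
\]
By~\eqref{eq-drift}, $\frac12\int_0^\infty|v_s|^2ds\le N^2r^2$, where $N:=(C_L(1+C_\ell)+2\lambda)/\sqrt{8\lambda}$.

Fix $t$ and set $d\mathbb Q:=\exp(-\int_0^tv_s\cdot dW_s-\frac12\int_0^t|v_s|^2ds)\,d\mathbb P$. Under $\mathbb Q$ the process $Z'$ solves~\eqref{eq-SFP} from $z'$ on $[0,t]$, and $\mathrm{KL}\le N^2r^2$. For Lipschitz $f$, compare both $P_tf(z)=\E_{\mathbb P}f(Z_t)$ and $P_tf(z')=\E_{\mathbb Q}f(Z'_t)$ with $\E_{\mathbb P}f(Z'_t)$ to get
\begin{equation}\label{eq-gc}
|P_tf(z)-P_tf(z')|\le(1+C_\ell)e^{-\lambda t}\,r\Lip(f)+\sqrt{1-e^{-N^2r^2}}\,\osc f .
\end{equation}

\medskip
\noindent\emph{Step 2. Contraction.}
Since $E$ is bounded, the distance $\dd_N:=\min\{1,2N\dd\}$ is equivalent to $\dd$. The square root in~\eqref{eq-gc} is at most $Nr$ and is bounded away from $1$. It is therefore at most $q\,\dd_N(z,z')$ for some $q<1$ independent of $z,z'$.

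If $f$ is $1$-Lipschitz for $\dd_N$, then $\osc f\le1$ and $\Lip(f)\le2N$. By~\eqref{eq-gc}, $P_tf$ is $(q+Ce^{-\lambda t})$-Lipschitz for $\dd_N$, with $C$ independent of $t$ and $f$. By duality, $\mu\mapsto\mu P_t$ has the same Lipschitz constant for the Wasserstein distance of $\dd_N$. This constant is bounded in $t$ and is less than $1$ at some $t_0$, so the semigroup property gives the exponential estimate.

By Banach's theorem, $P_{t_0}$ has a unique fixed point in $\mathcal P(E)$. It is fixed by every $P_t$, because these maps commute. Since $E$ carries every invariant probability measure of~\eqref{eq-SFP}, there is no other one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} S.~Allmeier and N.~Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

\bibitem{BLRW} Y.~Bai, M.~Lauri\`ere, Z.~Ren and S.~Wang. Self-fictitious-play for potential monotone ergodic mean-field games. arXiv:2608.15258, 2026.

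\bibitem{BLR} M.~Bena\"im, M.~Ledoux and O.~Raimond. Self-interacting diffusions. \emph{Probab. Theory Related Fields} 122, 2002.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{BH} J.~Bretagnolle and C.~Huber. Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.

\bibitem{BKS} O.~Butkovsky, A.~Kulik and M.~Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo. Learning in mean field games: the fictitious play. \emph{ESAIM Control Optim. Calc. Var.} 23, 2017.

\bibitem{CCDE} A.~Cecchin, G.~Conforti, A.~Durmus and K.~Eichinger. The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions. arXiv:2409.09193, 2024.

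\bibitem{DRSW} K.~Du, Z.~Ren, F.~Suciu and S.~Wang. Self-interacting approximation to McKean--Vlasov long-time limit: a Markov chain Monte Carlo method. arXiv:2311.11428, 2023.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{HMS} M.~Hairer, J.~C.~Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.

\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.

\bibitem{IL} H.~Ishii and P.-L.~Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations} 83, 1990.

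\bibitem{Kou} H.~Kouhkouh. From distributional to temporal interactions in McKean--Vlasov games and control. arXiv:2611.29767, 2026.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

\bibitem{LN} O.~Ley and V.~D.~Nguyen. Lipschitz regularity results for nonlinear strictly elliptic equations and applications. arXiv:1607.03623, 2016.

\bibitem{MST} J.~C.~Mattingly, A.~M.~Stuart and M.~V.~Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.} 48, 2010.

\bibitem{Mou} C.~Mouzouni. On quasi-stationary mean field games models. \emph{Appl. Math. Optim.} 81, 2020.

\bibitem{PP} A.~Porretta and E.~Priola. Global Lipschitz regularizing effects for linear and nonlinear parabolic equations. \emph{J. Math. Pures Appl.} 100, 2013.

\end{thebibliography}

\end{document}
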